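# The Breakdown Point of Laplace Learning under Data Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace learning propagates labels through a graph built mostly from unlabeled data, which an adversary may be able to poison. We determine, up to constants and in every dimension $d\ge2$, the fraction of inserted unlabeled points that it tolerates on a random geometric graph. With label rate $\beta$ and bandwidth $\varepsilon$, this fraction (when below one) is $\sqrt{\beta/\varepsilon}$ for $d=2$, $\sqrt\beta\log^{3/2}(2\sqrt\beta/\varepsilon)$ for $d=3$, $\beta^{3/4}$ for $d=4$, $\beta\log^2(2/\beta)$ for $d=5$, and $\beta$ for $d\ge6$. Below the threshold we certify accuracy against every attack. Above it, one fixed point set, chosen without seeing the data, makes the output nearly constant. We also find the thresholds for deletions, corrupted labels and nearest neighbor graphs, and give a reweighting that stays uniformly accurate under any number of unlabeled insertions.

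**Keywords:** Graph Laplacian; Data poisoning; Breakdown point; Branched transport

## 1 Introduction

Consider feature vectors $\Omega_N=\{x_1,\dots,x_N\}\subset\mathbb R^d$, of which a subset $\Gamma_N$ carries labels $\ell(x)\in[0,1]$. Given symmetric weights $W_{xy}\ge0$, Laplace learning (Zhu et al., 2003) solves
$$
\text{minimize }\ \mathcal E(u)=\sum_{x,y}W_{xy}(u(x)-u(y))^2\quad\text{subject to }u=\ell\text{ on }\Gamma_N. \tag{1}
$$
The graph Laplacian (GL) classifier is $\mathbf 1_{u\ge1/2}$. On a geometric graph with bandwidth $\varepsilon$ and label rate $\beta$, and under lower bounds on $\varepsilon$, the method is consistent when $\beta\gg\varepsilon^2$ and degenerates when $\beta\ll\varepsilon^2$ (Calder et al., 2020).

Thorpe and Wang (2021) certified (1) against an adversary who moves each point by at most $c\sqrt\beta\varepsilon$. They asked for a theory of *poisoning*, in which the adversary adds or alters training data freely. The unlabeled data are the natural target, because nobody inspects them. Carlini (2021) showed experimentally that inserting 0.1% of unlabeled points can control chosen predictions of deep semi-supervised learners. We ask *how many poisoned points are needed to destroy the accuracy of Laplace learning.*

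### 1.1 Our Contribution

Define
$$
\alpha_*=\alpha_*(\beta)=\begin{cases}
(\beta/\varepsilon)^{1/2}, & d=2,\\
\beta^{1/2}\log^{3/2}(2\sqrt\beta/\varepsilon), & d=3,\\
\beta^{3/4}, & d=4,\\
\beta\log^2(2/\beta), & d=5,\\
\beta, & d\ge6.
\end{cases} \tag{2}
$$
After any insertion of $\alpha N$ unlabeled points, the mean squared error is $O(\varepsilon^2/\beta+\alpha/\alpha_*)$ (Theorem 2). Conversely, an explicit set of at most $\alpha N$ unlabeled points forces the variance of the output down to $O(\alpha_*/\alpha)$ (Theorem 3). Hence (2) is the exact order of the threshold, logarithms included. The same threshold governs classification (Corollary 4).

For $d\ge6$ the number of unlabeled points needed is a constant multiple of the number of labels. An adversary who sees no data and touches no label then needs the same order of budget as one who may rewrite the labels.

Table 1 also lists our results for other adversaries and for a defense. Here $k=N\varepsilon^d$ is the order of the number of neighbors of a point.

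**Table 1.** Order of the tolerated fraction of poisoned points. The first four entries are to be truncated at 1.

| Graph | The adversary may | Fraction | Result |
|---|---|---|---|
| $\varepsilon$-graph | insert unlabeled points | $\alpha_*$ | Theorems 2, 3 |
| $\varepsilon$-graph | insert and delete any points, with any labels | $\beta$ | Theorem 7(i) |
| $\varepsilon$-graph | insert and delete unlabeled points | $\min(\alpha_*,k\beta)$ | Theorem 7(ii) |
| $k$NN graph | insert unlabeled points | $k\beta$ | Theorem 7(iii) |
| capped $\varepsilon$-graph | insert unlabeled points | unlimited | Theorem 8 |

### 1.2 Additional Related Works

The closest work is that of Thorpe and Wang (2021). Their proof shows that the perturbed graph retains the pointwise consistency estimates used by Calder et al. (2020). Insertions destroy those estimates, since they can make degrees arbitrarily unbalanced.

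Liu et al. (2019) and Franci et al. (2022) design poisoning attacks on label propagation and evaluate them experimentally. Certificates that are computed for a given graph or a smoothed classifier appear in Bojchevski and Günnemann (2019), Lai et al. (2023) and Gosch et al. (2026). We know of no earlier determination of a breakdown point, in the spirit of Donoho and Huber (1983), for (1).

Several ideas in the proofs have a history. Attacks by bridges of unlabeled points are used by Biggio et al. (2013) and Carlini (2021). Our attack adapts the dyadic trees of branched transport (Xia, 2003; Bernot et al., 2009); see Bohn and Magnasco (2007) for the link with optimal conductances. Test functions that avoid large conductances appear in Bella and Schäffner (2021), and their construction from path metrics goes back to extremal length (Duffin, 1962). Lemma 11 is a discrete relative of the estimates for domains with many small holes in Rauch and Taylor (1975). The defense is a variant of density normalization (Coifman and Lafon, 2006), analyzed with the exponential weights of Agmon (1982).

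### 1.3 Organization

Section 2 states the results, Section 3 gives the cost of the attack and the defense, and Section 4 lists what remains open. All proofs are in Appendix A.

### 1.4 Notation

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants depend only on $d$ and on $\rho_{\min},\rho_{\max},\eta_{\max},\mathrm{Lip}(\ell)$ below, unless another dependence is indicated. Logarithms are in base 2. The letters $s,t$ denote powers of two, including 1, and sums over $t$ run over such powers.

## 2 Main Theory

### 2.1 Preliminaries and Assumptions

We assume the following throughout.

- **(A1)** $d\ge2$, $\Omega=[0,1]^d$, and the $x_i$ are independent with law $\mu$, whose density satisfies $0<\rho_{\min}\le\rho\le\rho_{\max}$.
- **(A2)** Each point is labeled independently with probability $\beta$, and $\ell:\Omega\to[0,1]$ is Lipschitz.
- **(A3)** $W_{xy}=\eta(|x-y|/\varepsilon)$, where $\eta$ is measurable and $\mathbf 1_{[0,1]}\le\eta\le\eta_{\max}\mathbf 1_{[0,2)}$.
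- **(A4)** $N\ge2$, $\varepsilon\le1/2$ and $\beta\in[\varepsilon^2,1]$. For a large constant $C_0$, the number $k=N\varepsilon^d$ is at least $C_0\log N$ if $d\ge3$, and at least $C_0\log^2N$ if $d=2$.

We do not require $k\beta\ge1$, so most points may have no labeled neighbor.

An attack *of size $\alpha$* inserts at most $\alpha N$ points of $\Omega$, repetitions allowed. Where deletions are permitted, it also deletes at most $\alpha N$ points. It may depend on all the data. The graph is then rebuilt, $\hat{\mathcal E}$ denotes its energy, and $\hat u$ is any $[0,1]$-valued solution of (1) on it. Set
$$
\mathrm{Err}(\hat u)=\frac1N\sum_{x\in\Omega_N}(\hat u(x)-\ell(x))^2,\qquad
\mathrm{Var}(\hat u)=\min_{\bar u\in\mathbb R}\frac1N\sum_{x\in\Omega_N}(\hat u(x)-\bar u)^2,
$$
omitting deleted points from the sums.

**Definition 1 ($\delta$-breakdown point).** For a given class of attacks, $\mathcal B_\delta$ is the supremum of those $\alpha\in[0,1]$ for which $\mathbb E\sup\mathrm{Err}(\hat u)\le\delta$. The inner supremum is over all attacks of size $\alpha$ in the class and all solutions $\hat u$.

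### 2.2 Robustness to Unlabeled Insertions

**Theorem 2 (Certificate).** *With probability at least $1-N^{-2}$, for every $\alpha$ and every insertion of at most $\alpha N$ unlabeled points,*
$$
\mathrm{Err}(\hat u)\le C\Big(\frac{\varepsilon^2}{\beta}+\frac{\alpha}{\alpha_*}\Big).
$$

**Theorem 3 (Attack).** *For every $\alpha\in(0,1]$ there is a deterministic set of at most $\alpha N$ points of $\Omega$, not depending on $\ell$, whose insertion as unlabeled data gives*
$$
\mathbb E\,\mathrm{Var}(\hat u)\le C\,\frac{\alpha_*}{\alpha}.
$$

Let $\mathrm{Mis}(\hat u)$ be the fraction of $\Omega_N$ on which $\mathbf 1_{\hat u\ge1/2}\ne\mathbf 1_{\ell\ge1/2}$.

**Corollary 4.** *Consider unlabeled insertions.*

*(i) Let $0<\delta<\mathrm{Var}_\mu(\ell)$. If $\varepsilon^2/\beta$ is small enough, then $\mathcal B_\delta\asymp\min(1,\alpha_*)$. The smallness and the constants may depend on $\delta$ and $\mathrm{Var}_\mu(\ell)$.*

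*(ii) Suppose $\mu(\ell=1/2)=0$ and $\ell$ takes values on both sides of $1/2$. Let $N\to\infty$ with $\varepsilon^2/\beta\to0$. If $\alpha/\alpha_*\to0$, then $\mathbb E\sup\mathrm{Mis}(\hat u)\to0$. If $\alpha/\alpha_*\to\infty$ and $\alpha_*\to0$, there are deterministic attacks of size $\alpha$ with $\liminf\mathbb E\,\mathrm{Mis}(\hat u)>0$.*

**Remark 5 (The critical dimensions).** Informally, a chain of $\varepsilon$-cells holding $ka$ points each is a wire whose cost is proportional to $a$ and whose conductance is proportional to $a^2$. A wire carrying current $J$ should therefore have thickness proportional to $J^{2/3}$. The attack is a tree of such wires. Suppose a branch of length $t$ has $t^\Delta$ leaves. The branches cost no more than the leaves when $\Delta>3$, and the leaves do not screen one another when $\Delta<d-2$. The first condition can be met when $d>3$, and both can be met when $d>5$.

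**Remark 6 (Other domains).** Theorems 2 and 3 hold for data on $\Phi([0,1]^d)\subset\mathbb R^{d'}$ with $\Phi$ bi-Lipschitz. Insertions may then lie anywhere in $\mathbb R^{d'}$, and the constants depend on the bi-Lipschitz constant but not on $d'$. Indeed, by Kirszbraun's theorem $\Phi^{-1}$ extends to a Lipschitz map $\pi:\mathbb R^{d'}\to[0,1]^d$. In the proofs, assign $x$ to the cell containing $\pi(x)$ and change the cell sizes by constant factors. Thus $d$ in (2) is the intrinsic dimension.

### 2.3 Other Adversaries and a Defense

In the $k$NN graph, two points are joined with weight 1 if either is among the $k$ nearest neighbors of the other, with ties broken arbitrarily. For this graph we put $\varepsilon=(k/N)^{1/d}$.

**Theorem 7.** *Let $\alpha\in(0,1]$, $\gamma=\min(1,k\beta)$ and $\omega(x)=x\log(2+1/x)$. For attacks of size $\alpha$ the following hold.*

*(i) If arbitrary points may be deleted, and inserted points may carry arbitrary labels in $[0,1]$, then $\mathbb E\sup\mathrm{Err}\lesssim(\varepsilon^2+\alpha)/\beta$.*

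*(ii) If only unlabeled points are inserted and deleted, then $\mathbb E\sup\mathrm{Err}\lesssim\varepsilon^2/\beta+\alpha/\alpha_*+\omega(\alpha/\gamma)$.*

*(iii) On the $k$NN graph with unlabeled insertions, $\mathbb E\sup\mathrm{Err}\lesssim\varepsilon^2/\beta+\omega(\alpha/\gamma)$.*

*Conversely, with probability at least $1-N^{-2}$, an attack of size $2\beta$ in (i), or of size $Ck\beta$ in (ii) and (iii), leaves no path from an unlabeled point of $\Omega_N$ to a label.*

After these last attacks, any constant value on the unlabeled points of $\Omega_N$ is compatible with (1). Together with Theorem 3, this gives the corresponding rows of Table 1.

For the defense, let $R$ be the least power of two with $R\ge K_0/\varepsilon$, where $K_0=K_0(d,\rho_{\max})$ is fixed in Lemma 9. Partition $\Omega$ into $R^d$ equal cubes, called *cells*. Put $\theta_x=1$ if $x$ is labeled, and otherwise
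$$
\theta_x=\min\Big(1,\ \frac{k}{\#\{\text{unlabeled points in the cell of }x\}}\Big).
$$
The *capped graph* has weights $\theta_x\theta_yW_{xy}$.

**Theorem 8 (Defense).** *With probability at least $1-N^{-2}$, capping does not change the clean graph, and after the insertion of any finite number of unlabeled points the solution on the capped graph satisfies*
$$
\mathrm{Err}(\hat u)\le C\frac{\varepsilon^2}\beta,\qquad \max_x|\hat u(x)-\ell(x)|\le C\frac{\varepsilon}{\sqrt\beta}\log\frac1\varepsilon .
$$

## 3 Computational Complexity Analysis

The attack of Theorem 3 needs no optimization and no queries to the learner. It is supported on lattice paths of total length $O(R^d\sum_t t^{1-d})=O(N/k)$, so it can be listed in $O(N/k+\alpha N)$ operations. The weights $\theta_x$ are obtained by counting points per cell, in time linear in the size of the poisoned dataset. Capping creates no edges and keeps the linear system symmetric.

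## 4 Conclusions

We have found the order of the breakdown point of Laplace learning in four poisoning models, answering the question of Thorpe and Wang (2021) for attacks on overall accuracy. The weakness of the $\varepsilon$-graph comes from conductance growing quadratically with local density, and capping the density removes it. Our constants depend on $d$, and we need at least logarithmic degree. We leave open the case of bounded degree, and the budget needed to change a single prescribed prediction on the uncapped graph.

## References

- S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton, 1982.
- P. Bella, M. Schäffner. Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations. *Comm. Pure Appl. Math.*, 2021.
- M. Bernot, V. Caselles, J.-M. Morel. *Optimal Transportation Networks.* Springer, 2009.
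- B. Biggio et al. Is data clustering in adversarial settings secure? *AISec*, 2013.
- S. Bohn, M. Magnasco. Structure, scaling, and phase transition in the optimal transport network. *Phys. Rev. Lett.*, 2007.
- A. Bojchevski, S. Günnemann. Certifiable robustness to graph perturbations. *NeurIPS*, 2019.
- J. Calder, D. Slepčev, M. Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765, 2020.
- N. Carlini. Poisoning the unlabeled dataset of semi-supervised learning. *USENIX Security*, 2021.
- R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 2006.
- D. Donoho, P. Huber. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 1983.
- R. Duffin. The extremal length of a network. *J. Math. Anal. Appl.*, 1962.
- A. Franci, M. Cordy, M. Gubri, M. Papadakis, Y. Le Traon. Influence-driven data poisoning in graph-based semi-supervised classifiers. *CAIN*, 2022.
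- L. Gosch, X. Chen, Y. Scholten, S. Günnemann. Certifying graph neural networks against label and structure poisoning. *ICML*, 2026.
- Y. Lai et al. Node-aware bi-smoothing: certified robustness against graph injection attacks. arXiv:2312.03979, 2023.
- X. Liu, S. Si, X. Zhu, Y. Li, C.-J. Hsieh. A unified framework for data poisoning attack to graph-based semi-supervised learning. *NeurIPS*, 2019.
- J. Rauch, M. Taylor. Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.*, 1975.
- M. Thorpe, B. Wang. Robust certification for Laplace learning on geometric graphs. arXiv:2104.10837, 2021.
- Q. Xia. Optimal paths related to transport problems. *Commun. Contemp. Math.*, 2003.
- X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## Appendix A. Proofs of the Main Results

We first reduce graph estimates to lattice estimates. We then construct a barrier for the certificate and a network for the attack, and finally prove the theorems. Points of $\Omega_N$ are called *clean*.

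### A.1 Preliminary estimates

Index the cells by the sites of $\mathbb L=\{1,\dots,R\}^d$. Sites are adjacent, $z\sim z'$, if $|z-z'|_\infty=1$. A *$t$-block* is a dyadic subcube of $\mathbb L$ of side $t$. For a block $B$, let $f_B$ be the mean of $f$ on $B$, and let $\mathcal D_B(f)=\sum_{z\sim z'\in B}(f(z)-f(z'))^2$. We use the standard Poincaré inequalities on a $t$-block:
$$
\sum_{z\in B}|f(z)-f_B|^p\lesssim t^p\sum_{z\sim z'\in B}|f(z)-f(z')|^p,\qquad p=1,2. \tag{3}
$$

**Lemma 9.** *There are constants $K_0\ge2\sqrt d$, $c_1>0$ and $C_1\ge1$ with the following properties. Call an $s$-block* poor *if it contains fewer than $c_1k\beta s^d$ labels. If $k\beta s^d\ge C_1\log X$ with $X\ge2$, a given $s$-block is poor with probability at most $X^{-4}$.*

*Let $s_0$ be the least $s$ with $k\beta s^d\ge C_1\log N$. Then $s_0\le R$, and with probability at least $1-N^{-2}$ the following event $\mathcal G$ holds:*

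- *every cell contains $\asymp k$ clean points;*
- *every closed ball of radius $2\sqrt d/R$ contains at most $k/2$ clean points;*
- *no $s_0$-block is poor, and $|\Gamma_N|\le2\beta N$.*

*Proof.* By Chernoff's bound, a cell count lies between $\rho_{\min}NR^{-d}/2$ and $2\rho_{\max}NR^{-d}$ except with probability $2e^{-ck}$. A ball of radius $2\sqrt d/R$ meets a number of cells bounded in terms of $d$, and $NR^{-d}\le kK_0^{-d}$. So these counts give the second item once $K_0$ is large.

The number of labels in an $s$-block is binomial with mean at least $2c_1k\beta s^d$, for a suitable $c_1$. The block is thus poor with probability at most $e^{-c_1k\beta s^d/4}$, which determines $C_1$. Since $\beta R^d\ge1$, taking $C_0\ge C_1$ gives $s_0\le R$. Since $\beta N\ge k$, we have $\mathbb P(|\Gamma_N|>2\beta N)\le e^{-k/3}$. A union bound finishes the proof for large $C_0$. ∎

Note that points in equal or adjacent cells have $W_{xy}\ge1$.

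For $1\le q\le2^d$, a *$q$-tree* in an $s$-block $B$ is obtained by selecting $B$, and then selecting exactly $q$ children of every selected block of side at least 2. It has $q_t=q^{\log(s/t)}$ selected $t$-blocks. Its selected sites are its *leaves*.

**Lemma 10.** *If $\tilde f_B$ is the mean of $f$ over the leaves, then*
$$
(\tilde f_B-f_B)^2\lesssim\Big(\sum_{t\le s}\frac{t^{2-d}}{q_t}\Big)\mathcal D_B(f).
$$

*Proof.* Let $V_t$ be the union of the selected $t$-blocks, $h_t=t^{1-d}/q_t$, and $G(z)=\sum_{z'\in B,\,z'\sim z}|f(z)-f(z')|$. By (3) with $p=1$, the means of $f$ on $V_{t/2}$ and $V_t$ differ by at most $Ch_t\sum_{V_t}G$. Telescoping gives
$$
|\tilde f_B-f_B|\lesssim\Big\|\sum_th_t\mathbf 1_{V_t}\Big\|_2\,\mathcal D_B(f)^{1/2}.
$$
The sets $V_t$ increase with $t$, and $h_t|V_t|=t$. The squared norm is therefore at most $2\sum_th_t\sum_{t'\le t}t'\le4\sum_tth_t$. ∎

Now consider any finite set of vertices in $\Omega$ that meets every cell of a block $B$, with vertex weights $\theta_x>0$. Except in the proof of Theorem 8, all $\theta_x$ equal 1. For a function $w$ on the vertices, let $m_z$ be the total weight in cell $z$, and let $f(z)$ and $\sigma_z$ be the weighted mean and variance of $w$ there. Let $\mathcal F_B(w)$ be the sum of $\theta_x\theta_y(w(x)-w(y))^2$ over ordered pairs in equal or adjacent cells of $B$. The cells $z,z'$ contribute $m_zm_{z'}[(f(z)-f(z'))^2+\sigma_z+\sigma_{z'}]$, so
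$$
\mathcal F_B(w)\ge\sum_{z\sim z'\in B}m_zm_{z'}(f(z)-f(z'))^2+\sum_{z\in B}m_z^2\sigma_z. \tag{4}
$$

**Lemma 11.** *Let $s\le s_0$, and let $B$ be an $s$-block that is not poor and has $m_z\asymp k$ for all $z\in B$. Suppose the points of $\Gamma_N$ in $B$ are vertices of weight 1 at which $w=0$. Then*
$$
\beta k\sum_{x\text{ in }B}\theta_xw(x)^2\lesssim\mathcal F_B(w).
$$
*In particular, on $\mathcal G$, every $w:\Omega_N\to\mathbb R$ vanishing on $\Gamma_N$ satisfies*
$$
\beta k\sum_{x\in\Omega_N}w(x)^2\lesssim\mathcal E(w). \tag{5}
$$

*Proof.* Write $\mathcal F=\mathcal F_B(w)$ and $\varrho=\sum_{t\le s}t^{2-d}$. Lemma 10 with $q=1$ and (4) give $(f(z)-f_B)^2\lesssim\varrho\mathcal F/k^2$ for all $z\in B$.

Let $z(x)$ be the cell of $x$. Summing over the labels in $B$, where $w=0$, gives
$$
\sum_xf(z(x))^2\le\sum_zm_z\sigma_z\lesssim\mathcal F/k.
$$
As $B$ is not poor, some site has $f(z)^2\lesssim\mathcal F/(k^2\beta s^d)$. Hence
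$$
\sum_x\theta_xw(x)^2=\sum_zm_z(\sigma_z+f(z)^2)\lesssim\Big(1+\frac1\beta+s^d\varrho\Big)\frac{\mathcal F}k .
$$
It remains to check that $s^d\varrho\lesssim1/\beta$. This is clear for $s=1$. Otherwise $s^d\le s_0^d\lesssim\log N/(k\beta)$, while $\varrho\lesssim1$ for $d\ge3$ and $\varrho\lesssim\log N$ for $d=2$, so (A4) applies. Summing over the $s_0$-blocks gives (5). ∎

**Lemma 12.** *On any finite weighted graph, let $u$ solve (1), and let $v$ be at least the label at each labeled vertex. Then $\mathcal E((u-v)_+)\le\mathcal E(v)$.*

*Proof.* The function $w=(u-v)_+$ vanishes at the labels, so the bilinear form satisfies $\mathcal E(u,w)=0$. Comparing edge by edge, $\mathcal E(w)\le\mathcal E(u-v,w)$. The latter equals $-\mathcal E(v,w)\le\mathcal E(v)^{1/2}\mathcal E(w)^{1/2}$. ∎

### A.2 The barrier

In the next lemma $a$ will be the density of inserted points. We build a majorant of $f$ that varies slowly where $a$ is large.

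**Lemma 13.** *Let $\Lambda$ be a lattice cube, and let $f:\Lambda\to[0,1]$ change by at most $\lambda$ between adjacent sites. Let $a\ge0$ satisfy $\sum_\Lambda a\le M$. Fix $\kappa>0$ and powers of two $t_1<\dots<t_n$. Then there are $v\ge f$ and $g\ge0$ such that $|v(z)-v(z')|\le\max(g(z),g(z'))$ for $z\sim z'$, and*
$$
\sum g^2\lesssim\lambda^2|\Lambda|+\frac M{\kappa n^2}\max_jt_j^{d-5},\qquad
\sum a^2g^2\lesssim\kappa M\Big(\frac1{n^2}+\lambda^2t_n^2\Big), \tag{6}
$$
$$
\sum(v-f)^2\lesssim\frac M\kappa\Big(\frac1n+\lambda^2t_n^2\Big)\max_jt_j^{d-3}. \tag{7}
$$

*Proof.* Let $Q(z,t)=\{z'\in\Lambda:|z'-z|_\infty\le t\}$ and define
$$
T_j=\{a>\kappa t_j^2\},\qquad H_j=\{z:|T_j\cap Q(z,t_j)|>t_j/2\},\qquad S_j=\bigcup_{z\in H_j}Q(z,t_j).
$$
Summing a geometric series at each site gives the first inequality below. The second follows by double counting, because $|T_j\cap Q(z,2t_j)|>t_j/2$ for $z\in S_j$:
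$$
\sum_jt_j^2|T_j|\le\frac{4M}{3\kappa},\qquad|S_j|\lesssim t_j^{d-1}|T_j|. \tag{8}
$$
Set
$$
g=4\lambda\mathbf 1_{\Lambda\setminus T_n}+\frac4n\sum_{j=1}^n\frac1{t_j}\mathbf 1_{S_j\setminus T_j},\qquad
v(z_0)=\max\Big\{f(z_p)-\sum_{i=1}^pg(z_i)\Big\},
$$
where the maximum is over paths $z_0\sim z_1\sim\dots\sim z_p$ with $p\ge0$. Then $v\ge f$, and $v(z)\ge v(z')-g(z')$ for $z\sim z'$. Since $g\ge0$, the maximum is attained on a self-avoiding path.

*Proof of (6).* The $t_j$ are distinct powers of two, so $(\sum_jt_j^{-1}\mathbf 1_{S_j})^2\le4\sum_jt_j^{-2}\mathbf 1_{S_j}$. With (8) this gives the first bound.

If $a(z)>0$ and $z\notin T_j$, then $t_j\ge\sqrt{a(z)/\kappa}$. The sum of $t_j^{-1}$ over these $j$ is at most $2\sqrt{\kappa/a(z)}$. Also $a^2\le\kappa t_n^2a$ outside $T_n$. Thus $a^2g^2\lesssim\kappa a(n^{-2}+\lambda^2t_n^2)$ at every site, which gives the second bound.

*Proof of (7).* At most $\frac2n\sum_j|S_j|$ sites belong to at least $n/2$ of the sets $S_j$. Since $v-f\le1$, their contribution obeys (7) by (8).

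Let $z_0$ be any other site, and take an optimal self-avoiding path from it. There are two cases.

Suppose first that the path meets every $H_j$. Fix one of the more than $n/2$ indices $j$ with $z_0\notin S_j$, and let $z_i$ be the first site of the path in $H_j$. Then $i>t_j$. The $t_j$ sites $z_{i-t_j},\dots,z_{i-1}$ lie in $S_j\cap Q(z_{i-1},t_j)$. As $z_{i-1}\notin H_j$, at most half of them lie in $T_j$. The $j$th term of $g$ therefore contributes at least $2/n$ along the path. Summing over $j$ gives $\sum_{i=1}^pg(z_i)\ge1$, and so $v(z_0)\le f(z_0)$.

Suppose instead that the path misses some $H_j$. Split $z_1,\dots,z_p$ into $\lceil p/t_j\rceil$ consecutive groups of at most $t_j$ sites. Each group has at most $t_j/2$ sites in $T_j\supset T_n$. The number $p'$ of these sites that lie in $T_n$ thus satisfies $p'\le(p+t_n)/2$. On the other hand,
$$
v(z_0)-f(z_0)\le\lambda p-4\lambda(p-p').
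$$
If the left side is positive, then $p'>3p/4$, and hence $p<2t_n$. In that event
$$
(v(z_0)-f(z_0))^2\le\lambda^2p^2\le\tfrac83\lambda^2t_n\,|T_n\cap Q(z_0,2t_n)|.
$$
The sum of the right side over $z_0$ is at most $C\lambda^2t_n^{d+1}|T_n|$, and (8) completes the proof. ∎

### A.3 The network

For $a:\mathbb L\to[0,\infty)$ let
$$
\mathcal D^a(f)=\sum_{z\sim z'}(1+a(z))(1+a(z'))(f(z)-f(z'))^2,
$$
and let $o=(1,\dots,1)$.

**Lemma 14.** *For each $b\in[\varepsilon^2,1]$ there is $s\le b^{-1/2}$ with the following property. For every union $U$ of $s$-blocks there is $a\ge0$ such that*
$$
\sum_{\mathbb L}a\lesssim\alpha_*(b)R^d,\qquad b\sum_{z\in U}(f(z)-f(o))^2\lesssim\mathcal D^a(f)\quad\text{for all }f.
$$

*Proof. Step 1: the tree.* Choose $q$ as in the table, put $\Delta=\log q$, and let $s$ be the largest power of two satisfying the condition in the last column.

| Dimension | $q$ | Consequence | Condition on $s$ |
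|---|---|---|---|
| $d\le4$ | $2^{d-2}+1$ | $d-2<\Delta<3$ | $s^2\le1/b$ |
| $d=5$ | $8$ | $\Delta=3$ | $s^2\log(2s)\le1/b$ |
| $d\ge6$ | $9$ | $3<\Delta<d-2$ | $s^{d-\Delta}\le1/b$ |

In all cases $s\le b^{-1/2}\le R$, and by maximality the two sides of the condition are comparable. Select all blocks of side at least $s$, and a $q$-tree in each $s$-block. There are $\nu_tR^d$ selected $t$-blocks, where
$$
\nu_t=t^{-d}\quad(t\ge s),\qquad\nu_t=s^{-d}(s/t)^\Delta\quad(t\le s).
$$
All selected $t$-blocks contain the same number of leaves. With $S=\sum_{t\le R}t\nu_t^{1/3}$, we claim that
$$
\sum_{t\le s}\frac{t^{2-d}}{\nu_t}\lesssim\frac1b,\qquad b^{1/2}S^{3/2}\lesssim\alpha_*(b). \tag{9}
$$
For $t\le s$ we have $t^{2-d}/\nu_t=s^2(t/s)^{\Delta+2-d}$. The first sum is therefore $O(s^2)$, $s^2\log(2s)$ and $O(s^{d-\Delta})$ in the three rows, as required.

Next, $t\nu_t^{1/3}$ equals $s^{1-d/3}(t/s)^{1-\Delta/3}$ for $t\le s$, and $t^{1-d/3}$ for $t\ge s$. Hence $S$ is at most a constant times
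$$
R^{1/3},\qquad\log(2R/s),\qquad s^{-1/3},\qquad s^{-2/3}\log(2s),\qquad s^{(\Delta-d)/3}
$$
for $d=2,3,4,5$ and $d\ge6$ respectively. Substituting $R\asymp1/\varepsilon$ and the value of $s$ gives (9). For $d=5$ this uses $s^{-1}\lesssim(b\log(2s))^{1/2}$ and $\log(2s)\le\log(2/b)$.

*Step 2: the wires.* The *anchor* of a block is its site with the smallest coordinates. For each selected $t$-block that meets $U$, with $t<R$, join its anchor to the anchor of its parent by the straight lattice path. This path has at most $t$ steps and stays in the parent. Let $P_t$ be the set of sites on the paths of level $t$, and put
$$
a=\sum_{t<R}a_t\mathbf 1_{P_t},\qquad a_t=(bS)^{1/2}\nu_t^{-2/3}.
$$
Then $\sum a\le\sum_t2t\nu_tR^da_t\le2R^db^{1/2}S^{3/2}$, and (9) gives the bound on the mass.

*Step 3: from the leaves to the root.* Let $D_t$ be $a_t^2$ times the sum of the squared increments of $f$ along all paths of level $t$. An edge $zz'$ lies on at most $2^d$ paths of one level, and the sum of $a_t^2$ over the levels that use it is at most $a(z)a(z')$. Hence $\sum_tD_t\lesssim\mathcal D^a(f)$.

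For a leaf $z\in U$, let $z^t$ be the anchor of the $t$-block containing it, so that $z^1=z$ and $z^R=o$. Let $\|F\|^2$ be the sum of $F(z)^2$ over the leaves in $U$, divided by the total number of leaves. Cauchy–Schwarz along each path gives
$$
\|f(z^t)-f(z^{2t})\|^2\le\frac{tD_t}{a_t^2\nu_tR^d}=\frac{t\nu_t^{1/3}}S\cdot\frac{D_t}{bR^d}.
$$
By the triangle inequality and Cauchy–Schwarz in $t$,
$$
R^d\|f-f(o)\|^2\le\frac1b\sum_tD_t\lesssim\frac{\mathcal D^a(f)}b. \tag{10}
$$

*Step 4: from all sites to the leaves.* On each $s$-block $B\subset U$ write
$$
f-f(o)=(f-f_B)+(f_B-\tilde f_B)+(\tilde f_B-f(o)).
$$
Bound the first term by (3), the second by Lemma 10 with $q_t=s^d\nu_t$, and the third by Jensen's inequality. This yields
$$
\sum_{z\in U}(f(z)-f(o))^2\lesssim\Big(s^2+\sum_{t\le s}\frac{t^{2-d}}{\nu_t}\Big)\mathcal D_{\mathbb L}(f)+R^d\|f-f(o)\|^2.
$$
Now apply (9) and (10). ∎

### A.4 Proofs of the theorems

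We will use $N^{-1}\le\varepsilon^2\le\beta$ to absorb the probability that $\mathcal G$ fails.

**Proof of Theorem 2.** Work on $\mathcal G$. Partition $\Omega$ into $\lfloor1/(2\varepsilon)\rfloor^d$ equal *coarse cells*, indexed by a lattice cube $\Lambda$. Each contains $O(k)$ clean points, and every edge joins equal or adjacent coarse cells.

Let $ka(z)$ be the number of inserted points in the coarse cell $z$ and its neighbors, and let $f(z)$ be the supremum of $\ell$ on the coarse cell $z$. Lemma 13 applies with $M=3^d\alpha\varepsilon^{-d}$ and $\lambda\asymp\varepsilon$. Regard the resulting $v$ as a function on the vertices that is constant on coarse cells. Then $v\ge\ell$.

If $z\sim z'$, each of the two coarse cells has at most $Ck(1+\min(a(z),a(z')))$ vertices. Therefore
$$
\hat{\mathcal E}(v)\lesssim k^2\sum_\Lambda(1+a^2)g^2.
$$
We have $(\hat u-\ell)_+\le(\hat u-v)_++(v-f)+C\varepsilon$. Apply (5) to $(\hat u-v)_+$, use that the clean graph is a subgraph of the poisoned one, and apply Lemma 12. Since $k/N=\varepsilon^d$,
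$$
\frac1N\sum_{\Omega_N}(\hat u-\ell)_+^2\lesssim\varepsilon^2+\frac{\varepsilon^d}\beta\sum_\Lambda(1+a^2)g^2+\varepsilon^d\sum_\Lambda(v-f)^2. \tag{11}
$$
Suppose that $\varepsilon t_n\lesssim1/n$, and choose
$$
\kappa^2=\max_j\big(t_j^{d-5}+\beta n\,t_j^{d-3}\big).
$$
By (6) and (7), the right side of (11) is then at most
$$
C\Big(\frac{\varepsilon^2}\beta+\frac{\alpha\kappa}{\beta n^2}\Big).
$$
We choose the scales as follows.

| $d$ | Scales $t_j$ | Order of $n$ | Order of $\kappa$ |
|---|---|---|---|
| 2 | one scale $\asymp1/\varepsilon$ | $1$ | $(\beta\varepsilon)^{1/2}$ |
| 3 | all in $[\beta^{-1/2},\,2\beta^{-1/4}\varepsilon^{-1/2}]$ | $\log(2\sqrt\beta/\varepsilon)$ | $(\beta n)^{1/2}$ |
| 4 | one scale $\asymp\beta^{-1/2}$ | $1$ | $\beta^{1/4}$ |
| 5 | all in $[1,\beta^{-1/4}]$ | $\log(2/\beta)$ | $1$ |
| $\ge6$ | $t_1=1$ | $1$ | $1$ |

Because $\varepsilon\le\sqrt\beta$, the condition $\varepsilon t_n\lesssim1/n$ holds in every row. In particular, $\varepsilon t_n\le2(\varepsilon/\sqrt\beta)^{1/2}$ for $d=3$, and $\varepsilon t_n\le\beta^{1/4}$ for $d=5$. In every row $\beta n^2/\kappa\asymp\alpha_*$.

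This bounds the positive part of $\hat u-\ell$. Replacing $(\ell,\hat u)$ by $(1-\ell,1-\hat u)$ bounds the negative part. ∎

**Proof of Theorem 3.** For $b\in[\beta,1]$, take $a$ from Lemma 14 with $U=\mathbb L$, and insert $\lfloor ka(z)\rfloor$ points at fixed positions in each cell $z$. By (2), $\alpha_*(b)\lesssim(b/\beta)\alpha_*(\beta)$. The number of points inserted is thus at most $C_2(b/\beta)\alpha_*N$, for a constant $C_2\ge1$ independent of $\ell$.

If $\alpha\le C_2\alpha_*$, the theorem is trivial. Otherwise take $b=\beta\alpha/(C_2\alpha_*)$, which lies in $[\beta,1]$ because $\alpha_*\ge\beta$.

Apply (4) to $\hat u$ on all vertices of the poisoned graph. On $\mathcal G$ we have $m_z\gtrsim k(1+a(z))$. With $\bar u=f(o)$, Lemma 14 gives
$$
\sum_{x\in\Omega_N\text{ in }U}(\hat u(x)-\bar u)^2\lesssim\sum_zm_z\sigma_z+k\sum_{z\in U}(f(z)-f(o))^2\lesssim\frac{\hat{\mathcal E}(\hat u)}{bk}. \tag{12}
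$$
Comparing $\hat u$ with the admissible function $\ell\mathbf 1_{\Gamma_N}$ shows that $\hat{\mathcal E}(\hat u)$ is at most a constant times the number of edges meeting $\Gamma_N$.

A sample point is labeled and within $2\varepsilon$ of a given other vertex with probability $O(\beta\varepsilon^d)$. For inserted vertices, this uses that their positions are deterministic. There are at most $2N$ vertices, so $\mathbb E\hat{\mathcal E}(\hat u)\lesssim\beta Nk$. Hence
$$
\mathbb E\,\mathrm{Var}(\hat u)\lesssim\frac\beta b+N^{-2}\lesssim\frac{\alpha_*}\alpha.\qquad∎
$$

**Proof of Corollary 4.** (i) The lower bound follows from Theorem 2. The upper bound follows from Theorem 3 and the triangle inequality
$$
(\mathbb E\,\mathrm{Err}(\hat u))^{1/2}\ge\big((1-N^{-1})\mathrm{Var}_\mu(\ell)\big)^{1/2}-(\mathbb E\,\mathrm{Var}(\hat u))^{1/2}.
$$

(ii) For every $\xi>0$,
$$
\mathbb E\sup\mathrm{Mis}\le\xi^{-2}\,\mathbb E\sup\mathrm{Err}+\mu(|\ell-\tfrac12|\le\xi).
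$$
Theorem 2 gives the first claim on letting $N\to\infty$ and then $\xi\to0$.

For the second claim we must also keep the constant $\bar u$ away from $1/2$. Decreasing $\alpha$, we may assume $\alpha\to0$. Fix $\xi>0$ and a closed dyadic cube $A_0\subset\Omega$ on which $\ell\le\ell_0:=\frac12-\xi$. For a small $\zeta>0$, fix a closed dyadic cube $A_1\subset\{\ell>1/2\}$ of volume less than $\zeta$.

Use the attack from the proof of Theorem 3, with $U$ corresponding to $A_0\cup A_1$. This is a union of $s$-blocks for large $N$, since $s\le\beta^{-1/2}=o(R)$. By (12),
$$
\mathbb E\Big[\frac{\mathbf 1_{\mathcal G}}N\sum_{x\in\Omega_N\cap(A_0\cup A_1)}(\hat u(x)-\bar u)^2\Big]\to0. \tag{13}
$$

By Step 2 of Lemma 14, the inserted points lie within $O(\varepsilon)$ of a fixed compact set consisting of $A_0$, $A_1$ and finitely many segments. Choose a Lipschitz $\chi:\Omega\to[0,1]$ equal to 1 near this set, such that $Z=\{\chi>0\}\setminus A_0$ has volume at most $\zeta$. Put
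$$
v_0=\chi\ell_0+(1-\chi)\ell,\qquad v=v_0+\mathbf 1_{\Gamma_N\cap Z}.
$$
Then $v\ge\ell$ on $\Gamma_N$, and $v=\ell_0$ on $A_0$.

For large $N$, $v_0$ is constant across every edge that meets an inserted point. Thus $\mathbb E\hat{\mathcal E}(v_0)\le C_\chi Nk\varepsilon^2=o(\beta Nk)$. The expected number of edges meeting $\Gamma_N\cap Z$ is $O((\zeta+\alpha)\beta Nk)$. Lemma 12 and (5) give
$$
\mathbb E\Big[\frac{\mathbf 1_{\mathcal G}}N\sum_{x\in\Omega_N\cap A_0}(\hat u(x)-\ell_0)_+^2\Big]\le C\zeta+o(1),
$$
with $C$ independent of $\zeta$. On $\mathcal G$, each $A_i$ contains at least $c|A_i|N$ clean points. Combining the last display with (13),
$$
\mathbb P(\bar u>\ell_0+\xi/2)\le\frac{C\zeta}{\xi^2|A_0|}+o(1).
$$
Fix $\zeta$ so that the first term is at most $1/2$. With probability at least $\frac12-o(1)$ we then have $\bar u\le\frac12-\frac\xi2$ and, by (13), all but $o(N)$ of the clean points of $A_1$ are misclassified. ∎

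**Proof of Theorem 7.** We work on $\mathcal G$. By symmetry it suffices to bound $(\hat u-\ell)_+$.

(i) Let $v=\ell$ on the surviving clean points and $v=1$ on the inserted points. Every point has $O(k)$ clean neighbors, so $\hat{\mathcal E}(v)\lesssim Nk(\varepsilon^2+\alpha)$. Let $w=(\hat u-v)_+$ on the surviving clean points and $w=0$ on the deleted ones. Then $w$ vanishes on $\Gamma_N$, and Lemma 12 gives $\mathcal E(w)\le\hat{\mathcal E}(v)+C\alpha Nk$. Now apply (5).

(ii) and (iii). In (ii), let $v$ be the barrier from the proof of Theorem 2. Deletions only lower its energy. In (iii), let $v=\ell$. On $\mathcal G$, a ball of radius $C\varepsilon$ centered in $\Omega$ contains more than $k$ clean points. So the poisoned $k$NN graph has at most $2Nk$ edges, each of length $O(\varepsilon)$, and $\hat{\mathcal E}(v)\lesssim Nk\varepsilon^2$.

Call a cell *damaged* if, in case (ii), it lost more than half of its clean points, or if, in case (iii), more than $k/2$ inserted points lie within distance $2\sqrt d/R$ of it. There are $O(\alpha R^d)$ damaged cells.

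In a block without damaged cells, each cell has $\asymp k$ surviving clean points, and any two of these in equal or adjacent cells are joined with weight at least 1. In case (iii) this holds because the closed ball of radius $2\sqrt d/R$ about such a point contains at most $k$ vertices.

Put $X=\min(N,2+\gamma/\alpha)$, and let $s$ be least with $k\beta s^d\ge C_1\log X$. Then $s\le s_0$ and $s^d\lesssim\gamma^{-1}\log X$. Apply Lemma 11 to $w=(\hat u-v)_+$ on the surviving clean points of each $s$-block that is not poor and has no damaged cell. Use $w\le1$ elsewhere. With Lemma 12 this gives
$$
\frac1N\sum_{x\text{ clean, surviving}}w(x)^2\lesssim\frac{\hat{\mathcal E}(v)}{\beta kN}+\alpha s^d+Y,
$$
where $Y$ is the fraction of poor $s$-blocks. The variable $Y$ does not depend on the attack, and $\mathbb EY\le X^{-4}\le N^{-4}+\alpha/\gamma$. Also $\alpha s^d\lesssim\omega(\alpha/\gamma)$. This proves (iii). For (ii), add the bounds already obtained for the right side of (11).

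For the converse, recall that $|\Gamma_N|\le2\beta N$. In (i), delete all labeled points. In (ii), delete the $O(k)$ unlabeled neighbors of each label.

In (iii), take $h>0$ smaller than all $\ell^\infty$ distances between clean points and from clean points to $\partial\Omega$; this is possible almost surely. For each label $x$, insert $k$ copies of $x$ and $k+1$ copies of each of the $2d$ points $x\pm he_i$. Every label and every inserted point now has its $k$ nearest neighbors at distance zero. For an unlabeled clean point $y$, one of the points $x\pm he_i$ is strictly closer to $y$ than $x$ is. So $y$ selects neither $x$ nor its copies, and these form a connected component. ∎

**Proof of Theorem 8.** Work on $\mathcal G$. Each cell has at most $k/2$ clean points, so capping leaves the clean graph unchanged. After any insertion, $m_z\asymp k$ in every cell, and hence $\sum_y\theta_yW_{xy}\asymp k$ for every vertex $x$, the term $y=x$ included.

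Let $\mathcal E^\theta$ be the capped energy. By Lemma 11,
$$
\beta k\sum_x\theta_xw(x)^2\lesssim\mathcal E^\theta(w)\quad\text{whenever }w=0\text{ on }\Gamma_N. \tag{14}
$$
At an unlabeled vertex $x$, the value $\hat u(x)$ is the mean of $\hat u$ with weights $\theta_yW_{xy}$.

*Mean squared error.* Since $\mathcal E^\theta(\hat u,\hat u-\ell)=0$, we have $\mathcal E^\theta(\hat u-\ell)\le\mathcal E^\theta(\ell)\lesssim Nk\varepsilon^2$. So (14) gives $\sum_y\theta_y(\hat u(y)-\ell(y))^2\lesssim N\varepsilon^2/\beta$. By the mean value property,
$$
(\hat u(x)-\ell(x))^2\lesssim\varepsilon^2+\frac1k\sum_{|y-x|<2\varepsilon}\theta_y(\hat u(y)-\ell(y))^2.
$$
Sum over the clean points $x$, noting that each $y$ occurs $O(k)$ times.

*Uniform error.* Fix an unlabeled vertex $x_0$ and a small constant $c_2\le1/2$. Put $L=\varepsilon/\sqrt\beta$ and $\tau=\varepsilon^{d+1}$, and define $r$ by $e^{-c_2r/L}=\tau$. Let
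$$
w=(\hat u-\ell(x_0)-\mathrm{Lip}(\ell)r)_+,\qquad\varphi(x)=(e^{-c_2|x-x_0|/L}-\tau)_+.
$$
The product $\varphi w$ vanishes on $\Gamma_N$, and $w$ is subharmonic at unlabeled vertices. Thus $\mathcal E^\theta(w,\varphi^2w)\le0$. Across an edge, $|\varphi(x)-\varphi(y)|\lesssim c_2\sqrt\beta(\varphi(x)+\tau)$. Therefore
$$
\begin{aligned}
\mathcal E^\theta(\varphi w)&=\mathcal E^\theta(w,\varphi^2w)+\sum_{x,y}\theta_x\theta_yW_{xy}\,w(x)w(y)(\varphi(x)-\varphi(y))^2\\
&\lesssim c_2^2\beta k\sum_x\theta_x(\varphi(x)^2+\tau^2)w(x)^2.
\end{aligned}
$$
For $c_2$ small, (14) applied to $\varphi w$ absorbs the term with $\varphi^2$. As $w\le1$, we obtain $\sum_x\theta_x\varphi(x)^2w(x)^2\lesssim\tau^2N$.

On the ball of radius $2\varepsilon$ about $x_0$ we have $\varphi\ge e^{-1}-\frac18$. Subharmonicity then gives $w(x_0)^2\lesssim\tau^2N/k\le\varepsilon^2$. Hence
$$
\hat u(x_0)-\ell(x_0)\lesssim r+\varepsilon\lesssim L\log(1/\varepsilon).
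$$
The lower bound follows by symmetry. ∎
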